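\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\val}{\operatorname{val}}
\newcommand{\E}{\mathbb E}
\newcommand{\PNP}{\mathrm P^{\mathrm{NP}}}

\title{Colonel Blotto with Battlefield Games:\\ A Complexity Dichotomy for Monotone Aggregators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-level Colonel Blotto game, two players divide soldiers among battlefields and play a zero-sum subgame on each. If the battlefield payoffs are added, a linear program finds an equilibrium. We determine which other aggregators admit efficient algorithms, for discrete soldiers, explicit payoff tables, and monotone aggregators applied to the realized battlefield payoffs. Two parameters of the aggregator govern the answer: the treewidth of its interaction graph and its degree. For a recursively enumerable class of aggregators, bounded treewidth gives a polynomial-size linear program, and unbounded treewidth rules out even a fully polynomial approximation scheme unless $\mathrm{FPT}=\mathrm{W[1]}$. Bounded degree places the exact problem in $\PNP$. For every aggregator of large degree $d$, solving instances of size $N$ exactly takes deterministic time $N^{\Omega(d)}$, unconditionally. If the payoff is a nondecreasing, continuous, piecewise polynomial function of the fraction of battlefields won, the problem is in P for affine functions, $\PNP$-complete for other polynomials, and EXP-complete otherwise. The min aggregator is also EXP-complete. All lower bounds hold for deterministic subgames in which extra soldiers never hurt.
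\end{abstract}

\section{Introduction}

In a Colonel Blotto game, two players simultaneously split their soldiers among several battlefields \citep{borel}. Each has exponentially many allocations, yet the discrete game can be solved in polynomial time when the payoff is a sum over battlefields \citep{ahmadinejad,behnezhad23}. Many conflicts are not scored by a sum. A security system fails with its weakest component, an election is won by reaching a quota, and a risk-averse commander values the tenth victory less than the first \citep{kr12}.

\citet{afiouni} introduced \emph{two-level} Blotto games, in which every battlefield hosts a matrix game whose payoffs depend on the soldiers sent there. They compare two aggregators of the battlefield payoffs. For the sum, they solve the discrete game by a linear program. For the minimum of the expected payoffs, they show that an equilibrium can fail to exist when both players allocate soldiers. Their comparison raises a general question: \emph{for which aggregators can a two-level Blotto game be solved efficiently?}

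We answer this question for monotone aggregators in the discrete, two-sided game. We apply the aggregator to the realized battlefield payoffs and then take expectations, as is usual for weakest-link and majority objectives. For the sum this changes nothing, and for every aggregator it guarantees an equilibrium. An aggregator has a canonical expansion into terms, each involving a set of battlefields. Its \emph{degree} is the size of its largest term. Its \emph{interaction graph} joins two battlefields if they share a term.

We prove three results, summarized in Table~\ref{tab}. First, we give a dichotomy. Assuming $\mathrm{FPT}\ne\mathrm{W[1]}$, a recursively enumerable class of aggregators is solvable in polynomial time exactly when its interaction graphs have bounded treewidth. Second, we locate the classes whose hardness needs no assumption. If the degree is unbounded, the exact problem is not in P. If it is bounded, the problem is in $\PNP$, so proving it hard would separate P from NP. Third, for aggregators that depend only on the number of battlefields won, we identify three regimes: P, $\PNP$-complete and EXP-complete. The last contains the min aggregator.

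The lower bounds concern exact values, except for the dichotomy, which also covers inverse-polynomial accuracy. They use battlefield subgames, so they do not apply to the classical rule under which the larger force simply wins.

\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Aggregators} & \textbf{Condition} & \textbf{Computing the value}\\
\midrule
General & Bounded treewidth & Polynomial-size LP\\
 & Unbounded treewidth$^*$ & No FPTAS unless $\mathrm{FPT}=\mathrm{W[1]}$\\
 & Bounded degree & In $\PNP$\\
 & Unbounded degree & Not in P\\
\midrule
Symmetric$^\dagger$ & Degree $1$ & In P\\
 & Bounded degree $\ge2$ & $\PNP$-complete\\
 & Degree $n^{\Omega(1)}$ (e.g., min) & EXP-complete\\
\bottomrule
\end{tabular}
\caption{Discrete two-level Blotto games with monotone aggregators. $^*$For recursively enumerable classes. $^\dagger$For polynomial-time computable functions of the number of battlefields won, out of $n$.}
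\label{tab}
\end{table}

\paragraph{Related work.}
The closest lower bound is that of \citet{behnezhad19}. They prove EXP-completeness when the utility is a general function of the two complete allocations, in line with results on succinct games \citep{fks,fiku}. They conjecture the same for the classical game, which we do not settle. In our lower bounds the aggregator is prescribed, and each subgame sees only its own soldiers and actions. Particular nonlinear objectives have been studied analytically \citep{sr,kr18} and computationally \citep{dehghani,kd}. \citet{cerny} contrast linear and binary utilities in security games, and \citet{wang} use M\"obius expansions to represent non-additive security games compactly. Recent work gives an approximation scheme for the continuous additive game \citep{bg2} and hardness results for general-sum and multiplayer games \citep{pk,bg1}; see also \citet{bg3}. We know of no earlier classification by aggregator.

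Our proofs borrow several ideas. Treewidth dichotomies for constraint satisfaction are due to \citet{grohe}, and junction-tree polytopes are standard \citep{wj}. \citet{adachi} obtained $N^{\Omega(d)}$ lower bounds for pebble games from the time hierarchy theorem. We also use jointly controlled lotteries \citep{am}, the convexity argument of \citet{behrend}, and the encoding of computations by linear inequalities \citep{dlr}.

\section{Preliminaries}

There are $n$ battlefields. Player 1 minimizes and Player 2 maximizes. Player $j$ has $m^j$ indivisible soldiers and a finite action set $\mathcal A_i^j$ on battlefield $i$. A \emph{move} on battlefield $i$ is a pair $(k_i^j,\alpha_i^j)$ of a soldier count and an action. A pure strategy is a move on every battlefield with $\sum_i k_i^j=m^j$. Battlefield $i$ yields $u_i(\alpha_i^1,\alpha_i^2,k_i^1,k_i^2)\in O$, where $O$ is a finite set of rationals. The game is \emph{monotone} if, for all actions, each $u_i$ is nondecreasing in $k_i^2$ and nonincreasing in $k_i^1$.

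An \emph{aggregator} is a nondecreasing function $F:O^n\to\mathbb Q$ that depends on each of its arguments. The payoff is $\E[F(u_1,\dots,u_n)]$, where each player may use any distribution over pure strategies. This is a finite zero-sum game, so it has a value and a Nash equilibrium (NE). \citet{afiouni} consider strategies that first draw an allocation and then draw the actions independently, each depending only on the local soldier count. We call these \emph{two-level strategies}.

The \emph{value problem} asks whether the value is at least a given rational. The tables $u_i$ are explicit, so the input size $N$ is at least $m^1+m^2$. We also count $|O|$ and the bit length of the values of $F$ in $N$. Our algorithms only need to evaluate $F$. The lower bounds of Section~\ref{sec:general} hold even if the full table of $F$ is part of the input. An FPTAS approximates the value to any additive error in time polynomial in $N$ and the inverse of the error.

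\begin{definition}[Terms, degree and treewidth]
For $o\in O^n$ and $R\subseteq[n]$, let $o^R$ agree with $o$ on $R$ and equal $\min O$ elsewhere. Put
\[
F_S(o)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}F(o^R),\qquad\text{so that}\qquad F=\sum_{S\subseteq[n]}F_S .
\]
The function $F_S$ depends only on the coordinates in $S$. We call $S$ a \emph{term} if $F_S\not\equiv0$. The \emph{degree} of $F$ is the largest size of a term. The \emph{interaction graph} $H(F)$ on $[n]$ joins two battlefields if some term contains both. The \emph{treewidth} of $F$ is that of $H(F)$.
\end{definition}

The sum has degree $1$ and treewidth $0$. The aggregator $\sum_{i<n}\min(o_i,o_{i+1})$, which rewards unbroken stretches of a front, has degree $2$ and treewidth $1$. The minimum has degree $n$ and treewidth $n-1$. Every term is a clique, so the degree is at most the treewidth plus one.

If $O=\{0,1\}$, we write $f$ for the aggregator and $\bar f:[0,1]^n\to\mathbb R$ for its multilinear extension. The terms of $f$ are the monomials of $\bar f$. If Player 2 wins each battlefield $i$ independently with probability $p_i$, the payoff is $\bar f(p)$. We write $\partial_S\bar f$ for the mixed derivative in the variables of $S$.

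We use three known results. A binary constraint satisfaction problem (CSP) on a graph $H$ has a variable for each vertex and an arbitrary constraint for each edge.

\begin{fact}[\citealp{grohe}]\label{f:grohe}
Let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth. Unless $\mathrm{FPT}=\mathrm{W[1]}$, binary CSPs on graphs $H\in\mathcal G$ with domain size $b$ cannot be solved in time $g(H)\,b^{O(1)}$ for any computable $g$.
\end{fact}

\begin{fact}[\citealp{hs65,hs66}]\label{f:hier}
For each integer $j\ge2$, some language is decidable in deterministic time $O(\ell^j)$ on inputs of length $\ell$, but not in time $O(\ell^{j-1})$. A one-tape machine decides it in time $O(\ell^{2j})$.
\end{fact}

\begin{fact}[\citealp{krentel}]\label{f:krentel}
It is $\PNP$-complete to decide whether a Boolean formula is satisfiable and its lexicographically largest satisfying assignment ends in $1$.
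\end{fact}

\section{Colonel Blotto with General Aggregators}\label{sec:general}

We first give the algorithms. We then develop one construction from which all the lower bounds follow. Proofs are in the appendix.

\subsection{Algorithms}

The payoff is bilinear in the players' marginal distributions on the terms of $F$. When the treewidth is small, these marginals have a compact description: we pass a soldier counter along a tree decomposition. The flow polytope of \citet{afiouni} corresponds to treewidth $0$.

\begin{theorem}\label{t:alg}
Let $w$ and $d$ be constants.
\begin{enumerate}
\item[(a)] For aggregators of treewidth at most $w$, the value and a NE can be computed in polynomial time, by a linear program of size $N^{O(w+1)}$.
\item[(b)] For aggregators of degree at most $d$, the value problem is in $\PNP$.
\end{enumerate}
\end{theorem}

The NE in part (a) is returned as a procedure for sampling pure strategies.

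\subsection{Synchronizing the Battlefields}

Without soldiers, a game with $O=\{0,1\}$ is easy. Each player can play optimally and independently on every battlefield, so the value is $\bar f(v_1,\dots,v_n)$, where $v_i$ is the value of subgame $i$. The lower bounds must therefore come from the one budget constraint of each player.

Two lemmas simplify the task. The first reduces arbitrary payoff levels to wins and losses.

\begin{lemma}\label{l:binary}
From an aggregator $F:O^n\to\mathbb Q$ one can compute an aggregator $f:\{0,1\}^n\to\mathbb Q$ such that every term of $F$ is a term of $f$. Every monotone game with aggregator $f$ can be converted to a monotone game with aggregator $F$ and the same value. For fixed $F$, the conversion takes polynomial time of degree independent of $F$.
\end{lemma}

The second lets deterministic subgames imitate coins whose biases have many bits.

\begin{lemma}\label{l:lottery}
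For every integer $Q\ge2$ there is a distribution $\pi$ on $O(\log Q)$ actions with the following property. For every multiple $p$ of $1/Q$ in $[\frac14,\frac34]$, there is a $0/1$ matrix $L_p$ with $L_p\pi=L_p^\top\pi=p\mathbf 1$. Both $\pi$ and $L_p$ are computable in time polynomial in $\log Q$.
\end{lemma}

Now fix an aggregator $f:\{0,1\}^n\to\mathbb Q$ with $n\ge2$, a rational bound $B\ge\max|f|$, and a rational point $p\in[\frac13,\frac23]^n$. Let $I_i=\partial_i\bar f(p)$ and $I=\min_i I_i$. We have $I>0$, because $f$ is nondecreasing and depends on every argument. For $S\subseteq[n]$, let $\Sigma_S$ be the group of sign vectors $s\in\{\pm1\}^n$ with $s_i=1$ outside $S$ and $\prod_i s_i=1$. We write $\circ$ for the coordinatewise product.

\begin{definition}[Coordinated game]
Player 2 picks a \emph{mode} $c$ from a finite set $C$ and a word $a\in\{0,\dots,b-1\}^n$. Player 1 picks $(c',a')$ from the same set. There are $T$ vectors $q_1,\dots,q_T\in\mathbb Q^n$, where the coordinate $q_{t,i}$ is a tabulated function of $(c,a_i,c',a_i')$. For a given set $S\subseteq[n]$, the payoff is
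\[
M=\sum_{t=1}^T\E_s\bigl[\bar f(p+s\circ q_t)-\bar f(p)\bigr],\qquad s\text{ uniform on }\Sigma_S .
\]
\end{definition}

A coordinated game has three features that Blotto lacks. All battlefields see the same modes, the payoff sums over $T$ separate tests, and the signs are correlated. The next lemma shows that a single budget per player supplies all three, exactly.

\begin{lemma}[Synchronization]\label{l:sync}
Given $n,|C|,b,T,B,I_1,\dots,I_n$, one can compute a rational $\varepsilon>0$, with $1/\varepsilon$ polynomial in $n,|C|,b,T$ and $B/I$, such that the following holds. From any coordinated game with all $|q_{t,i}|\le\varepsilon$, one can construct a monotone Blotto game with aggregator $f$ and value
\[
\bar f(p)+\frac{\val(M)}{n+T}.
\]
The construction takes time polynomial in $n,|C|,b,T$ and the bit length of the data. The degrees of these polynomials are absolute constants. The Blotto game has a NE in two-level strategies.
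\end{lemma}

The soldier count on each battlefield encodes a point on a convex curve. The counts use the budget exactly only if all these points coincide. A small reward for using soldiers makes this optimal. The reward is paid on one randomly chosen battlefield at a time, so the nonlinearity of $f$ introduces no error.

We use the lemma through two identities, both immediate from multilinearity. If $q_t$ vanishes outside $S\ne\emptyset$, averaging over $\Sigma_S$ removes all monomials in $q_t$ except the constant one and the full one. The contribution of $q_t$ to $M$ is then
\begin{equation}\label{e:prod}
\partial_S\bar f(p)\prod_{i\in S}q_{t,i}.
\end{equation}
If $S=\emptyset$ and $q_t$ vanishes outside $\{i,j\}$, then $q_t$ and $-q_t$ together contribute
\begin{equation}\label{e:pair}
2\,\partial_{\{i,j\}}\bar f(p)\,q_{t,i}\,q_{t,j}.
\end{equation}

\subsection{Unbounded Treewidth}

Identity \eqref{e:pair} lets us place an arbitrary constraint on every edge of the interaction graph. This gives the converse of Theorem~\ref{t:alg}(a).

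\begin{theorem}[Dichotomy]\label{t:dich}
Let $\mathcal F$ be a recursively enumerable class of aggregators, and assume $\mathrm{FPT}\ne\mathrm{W[1]}$. The following are equivalent.
\begin{enumerate}
\item[(i)] The aggregators in $\mathcal F$ have bounded treewidth.
\item[(ii)] The value and a NE of all games with aggregators in $\mathcal F$ can be computed in polynomial time.
\item[(iii)] The value of monotone games with aggregators in $\mathcal F$ has an FPTAS.
\end{enumerate}
\end{theorem}

\subsection{Unbounded Degree}

Identity \eqref{e:prod} lets us realize any payoff matrix that is a short sum of Kronecker products. Such matrices can express long computations, because adding one to a counter is a short sum of digitwise operations.

\begin{lemma}\label{l:machine}
Fix a deterministic one-tape machine. Suppose that on an input of length $\ell\ge1$ it halts in fewer than $b^r$ steps, where $b\ge2$ and $b^r>\ell$. One can construct a game in which each player picks one of $O(1)$ modes and a word in $\{0,\dots,b-1\}^{2r}$, with payoff
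\[
M_0=\sum_{t=1}^{T}\prod_{i=1}^{2r}q_{t,i}(c,a_i,c',a_i'),\qquad T=O(\ell+r),\quad q_{t,i}\in\{-2,\dots,2\},
\]
such that $\val(M_0)\ge0$ if and only if the machine accepts. The construction takes time polynomial in $\ell,b,r$, of degree independent of the machine.
\end{lemma}

\begin{theorem}[Unconditional lower bound]\label{t:deg}
There are absolute constants $c_0>0$ and $d_0$ with the following property. For every aggregator $F$ of degree $d\ge d_0$, no deterministic Turing machine solves the value problem for monotone games with aggregator $F$ in time $O(N^{c_0d})$. Consequently, the value problem is not in $\mathrm P$ for any class of aggregators of unbounded degree.
\end{theorem}

Writing out the normal form and solving it takes time $N^{O(n)}$. For the min aggregator on $n$ battlefields, this exponent is therefore optimal up to a constant factor.

\begin{remark}
All our hard instances have a NE in two-level strategies. The lower bounds therefore also hold if the players are restricted to such strategies, as in \citet{afiouni}.
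\end{remark}

\section{Colonel Blotto with Symmetric Aggregators}

We now let $O=\{0,1\}$ and $f_n(o)=\varphi_n(o_1+\dots+o_n)$. Here $\varphi_n:\{0,\dots,n\}\to\mathbb Q$ is nondecreasing, nonconstant, and computable in time polynomial in $n$. The number $n$ is part of the input. The degree $d_n$ of $f_n$ is the degree of the polynomial that interpolates $\varphi_n$. If $d_n\ge2$, the interaction graph is complete, so the degree is the only parameter left.

\begin{theorem}\label{t:sym}
The value problem for $(f_n)$ is
\begin{enumerate}
\item[(a)] in $\mathrm P$ if $d_n=1$ for all $n$;
\item[(b)] $\PNP$-complete if $d_n$ is bounded and $d_n\ge2$ for all large $n$;
\item[(c)] $\mathrm{EXP}$-complete if $d_n\ge n^{\Omega(1)}$ for all large $n$.
\end{enumerate}
The hardness results hold for monotone games.
\end{theorem}

If $d_n$ is unbounded but grows more slowly, Theorem~\ref{t:deg} still excludes a polynomial-time algorithm. For the standard objectives, the three cases are exhaustive.

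\begin{corollary}[Trichotomy]\label{c:tri}
Let $\varphi:[0,1]\to\mathbb R$ be nonconstant, nondecreasing, continuous and piecewise polynomial, with finitely many pieces and rational coefficients and breakpoints. Let $\varphi_n(k)=\varphi(k/n)$. The value problem is in $\mathrm P$ if $\varphi$ is affine, $\PNP$-complete if $\varphi$ is any other polynomial, and $\mathrm{EXP}$-complete if $\varphi$ is not a polynomial.

It is also $\mathrm{EXP}$-complete for every quota rule $\varphi_n(k)=\mathbf 1[k\ge z_n]$ with $z_n\in[n]$ computable in polynomial time. This includes the min aggregator, $z_n=n$.
\end{corollary}

\section{Conclusion}

We classified monotone aggregators for discrete two-level Blotto games. Under $\mathrm{FPT}\ne\mathrm{W[1]}$, the linear programming approach for the sum extends to the recursively enumerable classes of bounded treewidth and to no others. The degree determines when exact intractability can be proved outright. We leave open the corresponding classifications for constant accuracy, for one-sided allocation, and for aggregators applied to expected payoffs.

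\begin{thebibliography}{99}\small
\bibitem[Adachi et al.(1984)]{adachi} A. Adachi, S. Iwata, T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. \emph{J. ACM}, 1984.
\bibitem[Afiouni et al.(2025)]{afiouni} S. Afiouni, J. \v{C}ern\'y, C. K. Ling, C. Kroer. Colonel Blotto with battlefield games. arXiv:2511.06518, 2025.
\bibitem[Ahmadinejad et al.(2019)]{ahmadinejad} A. Ahmadinejad, S. Dehghani, M. Hajiaghayi, B. Lucier, H. Mahini, S. Seddighin. From duels to battlefields: Computing equilibria of Blotto and other games. \emph{Math. Oper. Res.}, 2019.
\bibitem[Arnborg et al.(1987)]{acp} S. Arnborg, D. Corneil, A. Proskurowski. Complexity of finding embeddings in a $k$-tree. \emph{SIAM J. Algebraic Discrete Methods}, 1987.
\bibitem[Aumann and Maschler(1995)]{am} R. Aumann, M. Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem[Behnezhad et al.(2019)]{behnezhad19} S. Behnezhad, A. Blum, M. Derakhshan, M. Hajiaghayi, C. Papadimitriou, S. Seddighin. Optimal strategies of Blotto games: Beyond convexity. \emph{EC}, 2019.
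\bibitem[Behnezhad et al.(2023)]{behnezhad23} S. Behnezhad, S. Dehghani, M. Derakhshan, M. Hajiaghayi, S. Seddighin. Fast and simple solutions of Blotto games. \emph{Oper. Res.}, 2023.
\bibitem[Behrend(1946)]{behrend} F. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{PNAS}, 1946.
\bibitem[Bichler and Ghosh(2026a)]{bg1} M. Bichler, A. Ghosh. The complexity of multiplayer Colonel Blotto games with player-specific values. arXiv:2609.30019, 2026.
\bibitem[Bichler and Ghosh(2026b)]{bg2} M. Bichler, A. Ghosh. Efficient equilibrium computation in Colonel Blotto games. arXiv:2611.05221, 2026.
\bibitem[Bichler and Ghosh(2026c)]{bg3} M. Bichler, A. Ghosh. The complexity of discrete Colonel Blotto games. arXiv:2612.00487, 2026.
\bibitem[Borel(1921)]{borel} \'E. Borel. La th\'eorie du jeu et les \'equations int\'egrales \`a noyau sym\'etrique. \emph{C. R. Acad. Sci.}, 1921.
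\bibitem[\v{C}ern\'y et al.(2024)]{cerny} J. \v{C}ern\'y, C. K. Ling, C. Kroer, G. Iyengar. Layered graph security games. \emph{IJCAI}, 2024.
\bibitem[Dehghani et al.(2021)]{dehghani} S. Dehghani, H. Saleh, S. Seddighin, S.-H. Teng. Computational analyses of the Electoral College: Campaigning is hard but approximately manageable. \emph{AAAI}, 2021.
\bibitem[Dobkin et al.(1979)]{dlr} D. Dobkin, R. Lipton, S. Reiss. Linear programming is log-space hard for P. \emph{Inf. Process. Lett.}, 1979.
\bibitem[Feigenbaum et al.(1995)]{fks} J. Feigenbaum, D. Koller, P. Shor. A game-theoretic classification of interactive complexity classes. \emph{Structure in Complexity Theory}, 1995.
\bibitem[Fortnow et al.(2008)]{fiku} L. Fortnow, R. Impagliazzo, V. Kabanets, C. Umans. On the complexity of succinct zero-sum games. \emph{Comput. Complexity}, 2008.
\bibitem[Grohe(2007)]{grohe} M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. \emph{J. ACM}, 2007.
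\bibitem[Gr\"otschel et al.(1988)]{gls} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Hartmanis and Stearns(1965)]{hs65} J. Hartmanis, R. Stearns. On the computational complexity of algorithms. \emph{Trans. AMS}, 1965.
\bibitem[Hennie and Stearns(1966)]{hs66} F. Hennie, R. Stearns. Two-tape simulation of multitape Turing machines. \emph{J. ACM}, 1966.
\bibitem[Ka\'zmierowski and Dziubi\'nski(2024)]{kd} S. Ka\'zmierowski, M. Dziubi\'nski. Efficient method for finding optimal strategies in chopstick auctions with uniform objects values. arXiv:2403.16799, 2024.
\bibitem[Kovenock and Roberson(2012)]{kr12} D. Kovenock, B. Roberson. Conflicts with multiple battlefields. \emph{Oxford Handbook of the Economics of Peace and Conflict}, 2012.
\bibitem[Kovenock and Roberson(2018)]{kr18} D. Kovenock, B. Roberson. The optimal defense of networks of targets. \emph{Economic Inquiry}, 2018.
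\bibitem[Krentel(1988)]{krentel} M. Krentel. The complexity of optimization problems. \emph{J. Comput. Syst. Sci.}, 1988.
\bibitem[Pollatos and Kontogiannis(2026)]{pk} V. Pollatos, A. Kontogiannis. The complexity of computing Nash equilibria in Colonel Blotto games. arXiv:2610.05956, 2026.
\bibitem[Szentes and Rosenthal(2003)]{sr} B. Szentes, R. Rosenthal. Beyond chopsticks: Symmetric equilibria in majority auction games. \emph{Games Econ. Behav.}, 2003.
\bibitem[Wainwright and Jordan(2008)]{wj} M. Wainwright, M. Jordan. Graphical models, exponential families, and variational inference. \emph{Found. Trends Mach. Learn.}, 2008.
\bibitem[Wang et al.(2017)]{wang} S. Wang, F. Liu, N. Shroff. Non-additive security games. \emph{AAAI}, 2017.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{t:alg}}

If the degree is at most $d$, all terms and their tables can be found with $(n|O|)^{O(d)}$ evaluations of $F$. For a term $S$, let $x_S^j(\mu)$ be the probability that Player $j$ uses the tuple of moves $\mu$ on $S$. The payoff is
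\begin{equation}\label{e:bil}
\sum_S\sum_{\mu,\mu'}F_S\bigl((u_i(\mu_i,\mu_i'))_{i\in S}\bigr)\,x_S^1(\mu)\,x_S^2(\mu'),
\end{equation}
which is bilinear in $x^1$ and $x^2$.

\emph{(a)} The degree is at most $w+1$, so we can compute $H(F)$ and a tree decomposition of width at most $w$ \citep{acp}. We may take it to be rooted, with $O(n)$ nodes and at most two children per node. Assign each battlefield to one node whose bag contains it.

A \emph{state} of Player $j$ at a node consists of a move for each battlefield in the bag, a counter for the node, and a counter for each child. Counters lie in $\{0,\dots,m^j\}$. The node's counter must equal the sum of the children's counters and the soldiers on the battlefields assigned to the node. At the root it must equal $m^j$. A parent and a child \emph{share} the moves on their common battlefields and the child's counter. The bags containing a battlefield form a subtree. Hence the choices of one state per node that agree on all shared data correspond exactly to the pure strategies.

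Let $\Gamma^j$ be the polytope of families of distributions, one on the states of each node, in which every parent and child induce the same distribution on their shared data. It has size $N^{O(w+1)}$. Every mixed strategy gives a point of $\Gamma^j$. Conversely, given a point of $\Gamma^j$, sample the root's state and then each child's state conditionally on the shared data. This gives a mixed strategy with the prescribed distribution at every node.

Each term is a clique and so lies in a bag. Thus \eqref{e:bil} is bilinear on $\Gamma^1\times\Gamma^2$. Dualizing the inner problem of $\max_{\Gamma^2}\min_{\Gamma^1}$ gives the linear program for Player 2, and Player 1 is treated symmetrically.

\emph{(b)} Let $X^j$ be the convex hull of the $0/1$ vectors $x^j$ of pure strategies. Its dimension is $N^{O(d)}$. Binary search with an NP oracle optimizes linear functions over $X^j$. Optimization and separation are polynomially equivalent for rational polyhedra \citep[Theorem 6.4.9]{gls}, so we can also separate over $X^2$.

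The value is the largest $v$ for which some $x^2\in X^2$ makes \eqref{e:bil} at least $v$ at every vertex $x^1$ of $X^1$. Optimizing over $X^1$ separates these constraints, which have polynomial bit length. Applying the same equivalence once more computes the value. \qed

\subsection{Proof of Lemma~\ref{l:binary}}

For distributions $P_i^0,P_i^1$ on $O$, let $f(y)=\E F(o)$, where the $o_i\sim P_i^{y_i}$ are independent. The coefficient of the monomial $S$ in $\bar f$ is the integral of $F$ against
\[
\bigotimes_{i\in S}(P_i^1-P_i^0)\otimes\bigotimes_{i\notin S}P_i^0 .
\]
This is a polynomial in the distributions. It equals $F_S(o)$ when $P_i^0$ and $P_i^1$ are the point masses at $\min O$ and $o_i$. So it is not identically zero if $S$ is a term of $F$.

The choices in which each $P_i^1$ stochastically dominates $P_i^0$ have nonempty interior. Some rational choice among them therefore makes all these polynomials nonzero, and enumeration finds it. Then $f$ is nondecreasing and has every term of $F$. In particular, it depends on every argument.

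Let $K$ be a common denominator of the probabilities. Choose nondecreasing maps $o_i^0\le o_i^1$ from $\{0,\dots,K-1\}$ to $O$ that send the uniform distribution to $P_i^0$ and $P_i^1$. Given a game for $f$, append a residue modulo $K$ to every action. If the original outcome on battlefield $i$ is $y_i$ and the residues are $x$ and $x'$, the new outcome is $o_i^{y_i}((x+x')\bmod K)$. Monotonicity is preserved. A player who draws all residues independently and uniformly makes the conditional expected payoff equal to $f(y)$, whatever the opponent does. Each player thus keeps the original guarantee, and two-level strategies remain two-level. \qed

\subsection{Proof of Lemma~\ref{l:lottery}}

Take the largest $h$ with $2^h-1\le Q$. Write $Q$ as $1+2+\dots+2^{h-1}$ plus a sum of distinct powers of two below $2^h$. Sorting the summands gives a vector $g$ of length at most $2h$, with $g_1=1$, all ratios $g_{l+1}/g_l\in\{1,2\}$, and sum $Q$. The integer vectors $y_l=e_{l+1}-(g_{l+1}/g_l)e_l$ form a basis of $g^\perp$. In every coordinate $i$ they satisfy $\sum_l|y_l(i)|\le3$.

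The real matrix $\Theta^*=18p\,\mathbf 1\mathbf 1^\top$ and the integer matrix
\[
\Theta^0=18pQ\,(e_1\mathbf 1^\top+\mathbf 1e_1^\top-Qe_1e_1^\top)
\]
both solve $\Theta g=\Theta^\top g=18pQ\,\mathbf 1$. Hence $\Theta^*-\Theta^0$ is a linear combination of the matrices $y_ly_{l'}^\top$. Round its coefficients to the nearest integers and add $\Theta^0$ back. The result is an integer solution $\Theta$ whose entries are within $9/2$ of $18p$, and so lie in $[0,18]$.

The actions are the pairs $(l,x)$ with $x\in\{0,\dots,17\}$, and $\pi(l,x)=g_l/(18Q)$. Put
\[
L_p\bigl((l,x),(l',x')\bigr)=\mathbf 1\bigl[(x+x')\bmod18<\Theta_{ll'}\bigr].
\]
Row $(l,x)$ has $\pi$-average $\sum_{l'}\Theta_{ll'}g_{l'}/(18Q)=p$. The same holds for columns. \qed

\subsection{Proof of Lemma~\ref{l:sync}}

\paragraph{Plans.}
Let $J=n+T$. A \emph{label} is a tuple $(c,\tau,h,h')$ with
\[
c\in C,\qquad \tau\in\mathbb Z_J,\qquad |h|\le n,\ \ h\equiv n\!\!\pmod 4,\qquad 0\le h'\le n(b-1),
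\]
where $h$ and $h'$ are integers. Number the labels $\lambda=1,\dots,\Lambda$. A \emph{plan} $\omega$ on battlefield $i$ consists of a label, an orientation $\chi\in\{\pm1\}$, a letter $a\in\{0,\dots,b-1\}$, and a sign $s\in\{\pm1\}$, with $s=1$ if $i\notin S$. Set $\beta_1=-(n-1)$ and $\beta_i=1$ for $i\ge2$, and define
\[
g_i(\omega)=\chi\cdot\bigl(\beta_i\lambda,\ \beta_i(2\Lambda^2-\lambda^2),\ ns-h,\ na-h'\bigr)\in\mathbb Z^4 .
\]
The first two coordinates determine $\chi$ and the label, and the last two then determine $s$ and $a$. So $g_i$ is injective.

Call a profile of plans $(\omega_1,\dots,\omega_n)$ \emph{synchronized} if $\sum_i g_i(\omega_i)=0$. The points $\chi\cdot(\lambda,2\Lambda^2-\lambda^2)$ are distinct extreme points of the convex set $\{(x,y):|y|\le2\Lambda^2-x^2\}$. In a synchronized profile, the point of battlefield $1$ is the average of the other points. Hence all plans have the same label and orientation. The last two coordinates then give $\sum_i s_i=h$ and $\sum_i a_i=h'$. As $h\equiv n\pmod4$, an even number of the signs are negative, so $s\in\Sigma_S$. Conversely, every choice of $c,\tau,\chi$, a word $a$ and a vector $s\in\Sigma_S$ yields exactly one synchronized profile.

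All coordinates of $g_i$ are at most $G=2n\Lambda^2$ in absolute value. Let $D=2nG+1$ and
\[
\gamma_i(\omega)=\bigl\langle g_i(\omega),(1,D,D^2,D^3)\bigr\rangle .
\]
This encoding is injective on integer vectors with coordinates in $[-nG,nG]$. Thus $\gamma_i$ is injective, and a profile is synchronized if and only if $\sum_i\gamma_i(\omega_i)=0$. Let $\Gamma=\max_{i,\omega}|\gamma_i(\omega)|\ge1$. Each player gets $n\Gamma$ soldiers. A plan $\omega$ is \emph{affordable} on battlefield $i$ if its player sends at least $\Gamma+\gamma_i(\omega)$ soldiers there.

\paragraph{Subgames.}
Define
\[
\rho=\frac{I}{4BJn^2(n+1)\Gamma},\qquad \eta=\frac{\rho I}{(n+1)\Gamma},\qquad \varepsilon=\frac{\eta}{8BJn}.
\]
Since $I\le2B$, we have $\varepsilon\le\rho\le\frac1{12}$. Moreover,
\begin{equation}\label{e:const}
2Bn\varepsilon=\frac{\eta}{4J},\qquad 2Bn^2\rho^2=\frac{\eta}{2J}.
\end{equation}
Let $\omega$ and $\omega'$ be the plans of Players 2 and 1 on battlefield $i$. Their \emph{test} is the number $t\in[J]$ with $t\equiv\tau+\tau'\pmod J$. Put
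\[
\delta_i(\omega,\omega')=
\begin{cases}
ss'\,q_{t,i}(c,a,c',a') & \text{if } t\le T,\\
\eta\,\bigl(\gamma_i(\omega)-\gamma_i(\omega')\bigr)/I_i & \text{if } t=T+i,\\
0 & \text{otherwise.}
\end{cases}
\]
Then $|\delta_i|\le\rho$, so $p_i+\delta_i\in[\frac14,\frac34]$. Apply Lemma~\ref{l:lottery} with a common denominator $Q$ of all the numbers $p_i+\delta_i$.

An action is a plan together with a lottery action. The outcome on battlefield $i$ is defined in three cases.
\begin{itemize}
\item If Player 2's plan is not affordable, then $u_i=0$.
\item If Player 2's plan is affordable and Player 1's is not, then $u_i=1$.
\item If both are affordable, then $u_i$ is the entry of $L_{p_i+\delta_i}$ at the two lottery actions.
\end{itemize}
This game is monotone. The budgets and the number of plans are polynomial in $n,|C|,b,T$, and $\log Q$ is polynomial in the size of the data. This gives the stated bounds on the running time and on $1/\varepsilon$.

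\paragraph{A strategy for Player 1.}
Let $\nu$ be optimal for Player 1 in $M$. Player 1 draws $(c',a')\sim\nu$, and independently draws uniform $\tau'\in\mathbb Z_J$, $\chi'\in\{\pm1\}$ and $s'\in\Sigma_S$. Player 1 uses the resulting synchronized profile $(\omega_i')$, sends $\Gamma+\gamma_i(\omega_i')$ soldiers to battlefield $i$, and draws the lottery actions independently from $\pi$. This spends the budget exactly. It is a two-level strategy, because each soldier count determines the local plan. Flipping $\chi'$ negates $\gamma_i$, so
\begin{equation}\label{e:zero}
\E\bigl[\gamma_i(\omega_i')\mid\tau'\bigr]=0\qquad\text{for all } i.
\end{equation}

Fix a pure strategy of Player 2, with plans $(\omega_i)$. Given Player 1's plans, the outcomes $u_i$ are independent. They have mean $p_i+\delta_i$ where $\omega_i$ is affordable, and mean $0$ elsewhere. We show that the expected payoff is at most $V=\bar f(p)+\val(M)/J$.

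\emph{Case 1: all of Player 2's plans are affordable and the profile is synchronized.}
All battlefields have the same test $t$. It is uniform on $[J]$ and independent of $(c',a',\chi',s')$.

If $t=T+i$, only coordinate $i$ of $p$ is perturbed. By multilinearity, the payoff given the plans is exactly $\bar f(p)+\eta(\gamma_i(\omega_i)-\gamma_i(\omega_i'))$. By \eqref{e:zero} and $\sum_i\gamma_i(\omega_i)=0$, these $n$ tests average to $\bar f(p)$.

If $t\le T$, the payoff given the plans is $\bar f(p+s\circ s'\circ q_t)$, and $s\circ s'$ is uniform on $\Sigma_S$. The expected payoff is therefore $\bar f(p)+M((c,a),\nu)/J\le V$.

\emph{Case 2: otherwise.}
Let $\hat\gamma_i=\gamma_i(\omega_i)$ if $\omega_i$ is affordable, and $\hat\gamma_i=-n\Gamma$ if not. We claim that $\sum_i\hat\gamma_i\le-1$. If all plans are affordable, the budget gives $\sum_i\hat\gamma_i\le0$, and this integer is nonzero because the profile is not synchronized. If some plan is not affordable, the sum is at most $-n\Gamma+(n-1)\Gamma\le-1$.

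Define $\hat\delta_i$ like $\delta_i$, with $\hat\gamma_i$ in place of $\gamma_i(\omega_i)$. Then $|\hat\delta_i|\le\rho$. Since $\bar f$ is nondecreasing, the expected payoff is at most $\E\bar f(p+\hat\delta)$. The tests may now differ between battlefields, but each is uniform on $[J]$. By \eqref{e:zero} and $I_i\le 2B$,
\[
\E[I_i\hat\delta_i]\le\eta\hat\gamma_i/J+2B\varepsilon .
\]
The second derivatives of $\bar f$ on the cube are at most $4B$ in absolute value. Taylor's theorem and \eqref{e:const} give
\[
\E\bar f(p+\hat\delta)\le\bar f(p)-\frac\eta J+2Bn\varepsilon+2Bn^2\rho^2=\bar f(p)-2Bn\varepsilon .
\]
The first derivatives of $\bar f$ are at most $2B$, so every entry of $M$ is at least $-2Bn\varepsilon T$. As $T\le J$, the right-hand side is at most $V$.

\paragraph{A strategy for Player 2.}
Player 2 lifts an optimal strategy of $M$ in the same way. Player 2's plans are then always affordable, so an unaffordable plan of Player 1 gives $u_i=1$. Both cases apply with the roles exchanged and the inequalities reversed. Hence Player 2 guarantees $V$, and the two strategies form a NE. \qed

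\subsection{Proof of Theorem~\ref{t:dich}}

Theorem~\ref{t:alg}(a) shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (iii) holds and (i) fails. The graphs $H(F)$, $F\in\mathcal F$, form a recursively enumerable class of unbounded treewidth. Take a binary CSP on such a graph $H$ with at least one edge. Let its domain be $\{0,\dots,b-1\}$, and let $R_{ij}$ be the relation on edge $\{i,j\}$, $i<j$.

Enumerate $\mathcal F$ to find $F$ with $H(F)=H$, and compute $f$ by Lemma~\ref{l:binary}. For each edge $\{i,j\}$ of $H$, the polynomial $\partial_{\{i,j\}}\bar f$ is nonzero. Find a rational $p\in[\frac13,\frac23]^n$ at which all the numbers $\kappa_{ij}=\partial_{\{i,j\}}\bar f(p)$ are nonzero, and let $\kappa=\min|\kappa_{ij}|$. These steps depend only on $H$.

We build a coordinated game with one mode, $S=\emptyset$ and $T=2b|E(H)|$. For every edge $\{i,j\}$ and letter $x$, include $q$ and $-q$, where
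\[
q_i=\varepsilon\,\mathbf 1[a_i=x],\qquad q_j=\varepsilon\,\frac{\kappa}{\kappa_{ij}}\,\mathbf 1[(x,a_j)\in R_{ij}],
\]
and the other coordinates are zero. By \eqref{e:pair}, $M$ is $2\kappa\varepsilon^2$ times the number of constraints that Player 2's word satisfies. Lemmas~\ref{l:sync} and~\ref{l:binary} give a monotone game with aggregator $F$ and value
\[
\bar f(p)+\frac{2\kappa\varepsilon^2}{n+T}\,\mathrm{OPT},
\]
where $\mathrm{OPT}$ is the largest number of constraints that can be satisfied together.

The construction time and $(n+T)/(\kappa\varepsilon^2)$ are both at most $g(H)\,b^{O(1)}$, with $g$ computable and an absolute exponent. Running the FPTAS with error $\kappa\varepsilon^2/(2(n+T))$ determines $\mathrm{OPT}$. This contradicts Fact~\ref{f:grohe}. \qed

\subsection{Proof of Lemma~\ref{l:machine}}

Let $R=b^r$. We use the standard tableau of the computation, with times $y\in\{0,\dots,R-1\}$ and positions $x\in\mathbb Z_R$. Each cell holds a symbol from a fixed alphabet $\mathcal S$ that records the tape content and, if the head is present, the state. We may assume that the head starts at position $0$ and never moves left from it. A fixed rule $\psi:\mathcal S^3\to\mathcal S$ then determines each cell from its three neighbors at the previous time, and halting configurations are left unchanged. Let $\sigma_x$ be the initial symbol at position $x$, which is blank for $x\ge\ell$. The machine rejects if and only if a rejecting symbol appears in the tableau.

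Consider nonnegative variables $z_0$ and $z(y,x,\sigma)$, with the following inequalities for all $y,x$ and all $\sigma,\alpha_1,\alpha_2,\alpha_3\in\mathcal S$:
\begin{align}
\mathbf 1[y=0]\,\bigl(z(0,x,\sigma_x)-z_0\bigr)&\ge0,\label{e:init}\\
z\bigl(y,x,\psi(\alpha_1,\alpha_2,\alpha_3)\bigr)+2z_0-\sum_{e=1}^3z(y-1,x+e-2,\alpha_e)&\ge0,\label{e:step}\\
\mathbf 1[\sigma\text{ is not rejecting}]\,z_0-z(y,x,\sigma)&\ge0.\label{e:bound}
\end{align}
For $y=0$, the sum in \eqref{e:step} is omitted.

This system has a nonzero solution if and only if the machine accepts. If it accepts, take $z_0=1$ and let $z$ be the indicator of the tableau. Conversely, a nonzero solution has $z_0>0$ by \eqref{e:bound}, so we may scale it to $z_0=1$. Induction on $y$, using \eqref{e:init} and \eqref{e:step}, shows that $z(y,x,\sigma)\ge1$ whenever the tableau holds $\sigma$ at $(y,x)$. By \eqref{e:bound}, no rejecting symbol appears.

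We turn the system into a game. A word encodes a pair $(y,x)$ by its $2r$ digits in base $b$. Player 2 picks a variable, using a mode in $\mathcal S\cup\{0\}$ and a word; every word in mode $0$ stands for $z_0$. Player 1 picks an inequality, using a mode for its type and symbols and a word for its indices. We duplicate modes so that both players have the same number. The payoff is the coefficient of the chosen variable in the chosen inequality. Mixed strategies of Player 2 are the nonzero nonnegative vectors up to scaling. Hence $\val(M_0)\ge0$ exactly when the machine accepts.

It remains to write the payoff in the required form. Let $(y,x)$ index the variable and $(y',x')$ the inequality. For each pair of modes, the payoff is a sum of $O(1)$ products of a constant in $\{-2,\dots,2\}$, a time factor and a position factor.

The time factor is one of
\[
1,\qquad \mathbf 1[y'=0],\qquad \mathbf 1[y=y'],\qquad \mathbf 1[y=y'=0],\qquad \mathbf 1[y+1=y'].
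\]
The first four are products over the digits. The last is a sum of $r$ such products, one for each position at which the carry can stop.

The position factor is one of
\[
1,\qquad \mathbf 1[x=x'],\qquad \mathbf 1[x=x'\pm1],\qquad \mathbf 1[x=x',\ \sigma_x=\sigma].
\]
The first two are products over the digits. The cyclic shifts are sums of $r+1$ products. For a fixed $x_0$, the indicator $\mathbf 1[x=x'=x_0]$ is a product. For nonblank $\sigma$, the last factor is a sum of at most $\ell$ such indicators. For blank $\sigma$, it is $\mathbf 1[x=x']$ minus at most $\ell$ of them.

To count the products, note that the time shift occurs only in \eqref{e:step}, together with $\mathbf 1[x=x']$ or a position shift. Expanding both shifts would give $O(r^2)$ products. We avoid this with $O(1)$ further modes. Introduce nonnegative variables $\tilde z(y,x,\sigma)$, and impose $\tilde z(y,x,\sigma)=z(y-1,x,\sigma)$ as a pair of inequalities, reading the right side as $0$ for $y=0$. In \eqref{e:step}, write $\tilde z(y,x+e-2,\alpha_e)$ for $z(y-1,x+e-2,\alpha_e)$. The new system has a nonzero solution exactly when the old one does, and no coefficient involves two shifts. Absorbing the constants and the indicators of the modes into the first digit's factor, we obtain $T=O(\ell+r)$ products. \qed

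\subsection{Proof of Theorem~\ref{t:deg}}

We first transfer the game $M_0$ of Lemma~\ref{l:machine} to Blotto. Let $f$ be an aggregator on $\{0,1\}^n$ with an inclusion-maximal term $S$ of size at least $2r$. Then $\partial_S\bar f$ is a nonzero constant. Take $p=(\frac12,\dots,\frac12)$. Place the $2r$ factors of each product of $M_0$ on $2r$ fixed battlefields of $S$. Use the factor $1$ on the rest of $S$, and $0$ outside $S$. Multiply all factors by $\varepsilon/2$, and negate one factor in each product if $\partial_S\bar f<0$.

By \eqref{e:prod}, the resulting coordinated game is a positive multiple of $M_0$, up to duplicated strategies. Lemma~\ref{l:sync} gives a monotone Blotto game for which
\begin{equation}\label{e:accept}
\text{the value is at least }\bar f(p)\quad\Longleftrightarrow\quad\text{the machine accepts.}
\end{equation}

Now let $F$ have degree $d\ge10$. Put $r=\lfloor d/2\rfloor$ and $j=\lfloor(r-1)/2\rfloor\ge2$, and take the language of Fact~\ref{f:hier}. Since $2j<r$, its one-tape machine halts in fewer than $\ell^r$ steps on all sufficiently long inputs. The aggregator $f$ of Lemma~\ref{l:binary} has a maximal term of size at least $d\ge2r$.

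Apply the construction above with $b=\ell$, followed by Lemma~\ref{l:binary}. This reduces the language to the value problem for $F$ in time $O(\ell^{c_1})$. The exponent $c_1$ is absolute, and only the hidden constant depends on $F$ and the machine. An $O(N^\gamma)$-time algorithm for $F$, with $\gamma\ge1$, would decide the language in time $O(\ell^{c_1\gamma})$. Fact~\ref{f:hier} forces $c_1\gamma>j-1\ge d/4-3$. The first claim follows with $c_0=1/(8c_1)$ and $d_0=\max(24,8c_1)$.

A polynomial-time algorithm for a class solves each of its members with the same exponent. This gives the second claim. \qed

\subsection{Proof of Theorem~\ref{t:sym}}

The coefficient of a monomial of size $k$ in $\bar f_n$ is the forward difference $\Delta^k\varphi_n(0)$. Hence
\[
\Phi(x)=\bar f_n(x,\dots,x)=\sum_k\binom nk\Delta^k\varphi_n(0)\,x^k
\]
has degree $d_n$. By symmetry, at $p=(x,\dots,x)$ we have
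\[
\bar f_n(p)=\Phi(x),\qquad I_i=\frac{\Phi'(x)}n,\qquad \partial_{\{i,j\}}\bar f_n(p)=\frac{\Phi''(x)}{n(n-1)} .
\]
So all the data required by Lemma~\ref{l:sync} are computable in polynomial time.

\emph{(a)} The treewidth is $0$, and Theorem~\ref{t:alg}(a) applies.

\emph{(b)} Membership is Theorem~\ref{t:alg}(b). For hardness we reduce from Fact~\ref{f:krentel}. Replace the formula $\phi(x_1,\dots,x_r)$ by
\[
(x_0\wedge\phi)\vee(\neg x_0\wedge\neg x_1\wedge\dots\wedge\neg x_r).
\]
This formula is satisfiable and has the same answer. Convert it to 3-CNF with auxiliary variables, preserving the projections of the satisfying assignments to $x_0,\dots,x_r$.

Choose a polynomially bounded $n$, with $d_n\ge2$, that provides a battlefield for each variable and each clause. Let $b=7$. A letter on a variable's battlefield encodes a bit. A letter on a clause's battlefield encodes a satisfying assignment of that clause. For a word $a$, let $P(a)$ count the pairs of a clause and one of its variables on which these choices disagree. Define
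\[
g(a)=\sum_{i=0}^{r}2^{r-i}x_i-2^{r+2}P(a),\qquad \tilde g(a)=g(a)+1-x_r .
\]
Words with $P(a)>0$ make both functions negative. Thus $\max g$ is the largest satisfying assignment read as a binary number, and $\max\tilde g$ is that number with its last bit set to $1$. The game with payoff $g(a)-\tilde g(a')$ has value $\max g-\max\tilde g$, which is nonnegative exactly for yes-instances.

This payoff is a sum of polynomially many products of two functions on distinct battlefields, where constant factors are allowed. Since $\Phi''$ is a nonzero polynomial of degree below $n$, it is nonzero at one of $n$ equally spaced points $x\in[\frac13,\frac23]$. Take $p=(x,\dots,x)$. After scaling the factors, \eqref{e:pair} realizes a positive multiple of the payoff as a coordinated game. Lemma~\ref{l:sync} completes the reduction.

\emph{(c)} The normal form has exponential size, so linear programming shows membership in EXP. A language in EXP has a one-tape machine that halts in fewer than $2^r$ steps, with $r\ge\ell$ polynomial in $\ell$. Choose a polynomially bounded $n$ with $d_n\ge2r$. The set $S=[d_n]$ is a maximal term of $f_n$, with coefficient $\Delta^{d_n}\varphi_n(0)$. The construction leading to \eqref{e:accept}, with $b=2$, is then a polynomial-time reduction. \qed

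\subsection{Proof of Corollary~\ref{c:tri}}

If $\varphi$ is a polynomial of degree $D$, then $d_n\le D$, with equality for all $n\ge D$. Parts (a) and (b) of Theorem~\ref{t:sym} apply.

Otherwise, $\varphi$ agrees with two different polynomials on two intervals of positive length. For some $c>0$ and all large $n$, each interval contains at least $cn$ of the points $k/n$. If $d_n<cn$ and $n$ is large, the polynomial interpolating $\varphi$ at the points $k/n$ would coincide with both polynomials, which is impossible. So $d_n\ge cn$, and part (c) applies.

For a quota rule,
\[
\Delta^n\varphi_n(0)=\sum_{k\ge z_n}(-1)^{n-k}\binom nk=(-1)^{n-z_n}\binom{n-1}{z_n-1}\ne0 .
\]
Hence $d_n=n$, and part (c) applies again. \qed

\end{document}
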